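\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\fL}{\mathfrak L}
\newcommand{\wt}{\widetilde}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{A short proof of the convergence of\\ global realized volatilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\quad
The global realized volatility of Inatsugu and Yoshida discards the increments of a semimartingale that rank highest after normalization. We give a short, self-contained proof of its $L^p$ rate of convergence, under the original conditions and with the original exponent. The filter is handled by one deterministic inequality, which bounds the proportion of misclassified increments by means of a Kolmogorov distance. The same inequality covers the Winsorized estimator and the local-global estimator of the spot volatility. We also prove asymptotic mixed normality for a moving threshold.

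\medskip
\noindent{\it Keywords and phrases}\quad
Integrated volatility, global jump filter, empirical distribution function, rate of convergence, stable convergence.

\section{Introduction}
On a filtered probability space $(\Omega,\cF,(\cF_t)_{t\in[0,T]},P)$ carrying a standard Wiener process $w$, consider the real semimartingale
\begin{equation}\label{model}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dw_s+J_t\qquad(t\in[0,T]).
\end{equation}
Here $b$ and $\sigma$ are adapted and c\`adl\`ag, and $J$ is a pure-jump process with finitely many jumps. From the values of $X$ at the times $t_j=jh$, $h=T/n$, one wishes to recover
\[
\Theta=\int_0^T\sigma_t^2\,dt .
\]
The law of the jumps may change with $n$, and their number may grow.

Several estimators of $\Theta$ withstand jumps. Barndorff-Nielsen and Shephard \cite{BS} and Andersen et al.\ \cite{ADS} combine neighbouring increments, and Christensen et al.\ \cite{COP} use quantiles within blocks. Mancini \cite{Man} and, for parametric models, Shimizu and Yoshida \cite{SY} delete the increments that exceed a prescribed threshold. Inatsugu and Yoshida \cite{IY1} took as the threshold an order statistic of all the normalized increments. In \cite{IY2} they used this filter to define the global realized volatility (GRV) and its Winsorized version (WGRV).

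The main theorem of \cite{IY2} (Theorem 4.11 for the GRV, Theorem 4.12 for the WGRV) concerns a fixed cut-off ratio. If the normalizing statistics have accuracy $n^{-\gamma_0}$ and $O(n^\xi)$ sampling intervals contain jumps, then the error is $O(n^{-\beta_0})$ in every $L^p$ whenever $\beta_0<\min\{\gamma_0,\frac12-\xi\}$. The proof there, the only one we know of, uses nine lemmas, four of which are imported from \cite{IY1}. The WGRV needs a further argument, and the local-global filter six more lemmas. We derive all three results from three short lemmas.

Section \ref{sec2} defines the estimators and writes them in a common form. Section \ref{sec3} contains the lemmas and applies them to the local-global filter. The main theorem is proved in Section \ref{sec4}. Section \ref{sec5} treats the moving threshold, and Section \ref{sec6} constant volatility.

We end with a comment on the method and its sources. As in \cite{IY1,IY2}, we compare the filter with an ideal one that applies a fixed threshold to the Brownian increments. Those papers pass through the ranks of the Brownian increments. This calls for bounds on the gaps between order statistics, several exceptional events and a chain of auxiliary exponents. We make the comparison directly and for every $\omega$, so none of these is needed. Locating a quantile of a contaminated sample by counting is a standard device in the study of trimmed means; see Lugosi and Mendelson \cite{LM} and Oliveira and Resende \cite{OR}. Gonz\'alez C\'azares and Jaramillo \cite{GJ} use a related deterministic fact, the stability of sorting, to estimate a constant scale. Limit theorems for the empirical distribution function of normalized increments are due to Todorov and Tauchen \cite{TT}. No result of these papers is used below.

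\section{The estimators as weighted sums}\label{sec2}
Write $I_n=\{1,\dots,n\}$, $\Delta_jU=U_{t_j}-U_{t_{j-1}}$ for a process $U$, and $W_j=h^{-1/2}\Delta_jw$. Let $\zeta\sim N(0,1)$ and $F(x)=P[|\zeta|\le x]$ for $x\in\mathbb R$. The function $F$ is $1$-Lipschitz. For $\alpha\in(0,1)$, define $\tau>0$ by $F(\tau)=1-\alpha$ and put
\[
q(\alpha)=E\big[\zeta^21_{\{|\zeta|\le\tau\}}\big],\qquad {\sf w}(\alpha)=E\big[\zeta^2\wedge\tau^2\big].
\]
Let $S_{n,j-1}$ $(j\in I_n)$ be positive random variables, not necessarily adapted. Set
\[
V_j=S_{n,j-1}^{-1/2}|\Delta_jX|,\qquad K_{n,j}=1_{\{|\Delta_jX|\le n^{-1/4}\}},\qquad a_j=|\Delta_jX|^2K_{n,j}.
\]
With $V_{(s)}$ the $s$-th smallest of the $V_j$ and $s=\lfloor(1-\alpha)n\rfloor$, the GRV and the WGRV are
\[
\mathbb V_n(\alpha)=\frac1{q(\alpha)}\sum_{j:\,V_j<V_{(s)}}a_j,\qquad
\mathbb W_n(\alpha)=\frac1{{\sf w}(\alpha)}\sum_{j\in I_n}\big\{|\Delta_jX|\wedge S_{n,j-1}^{1/2}V_{(s)}\big\}^2K_{n,j}.
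\]

To treat them together, let $\lambda\in\{0,1\}$. Given $y_1,\dots,y_m\ge0$ with $(1-\alpha)m\ge1$, let $\theta=y_{(\lfloor(1-\alpha)m\rfloor)}$. We call $\chi_1,\dots,\chi_m\in[0,1]$ {\it $\lambda$-weights} of $(y_k)$ if
\[
\chi_k=1\ \text{ when }y_k<\theta,\qquad \chi_k=\lambda(\theta/y_k)^2\ \text{ when }y_k>\theta .
\]
Nothing more is required when $y_k=\theta$, so ties need no attention. Multiplying all $y_k$ by the same positive number does not affect this notion. The ideal weight and its normalizing constant are
\[
\psi(z)=1_{\{z\le\tau\}}+\lambda(\tau/z)^21_{\{z>\tau\}},\qquad \mu=E\big[\zeta^2\psi(|\zeta|)\big]\in(0,1].
\]
Thus $\mu=q(\alpha)$ if $\lambda=0$, and $\mu={\sf w}(\alpha)$ if $\lambda=1$. Both estimators have the form
\begin{equation}\label{form}
\mu^{-1}\sum_{j\in I_n}\chi_ja_j
\end{equation}
with $\lambda$-weights $\chi_j$ of $(V_j)$, where $\lambda=0$ for the GRV and $\lambda=1$ for the WGRV.

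For a random variable $A$ and a number $r\ge0$, both depending on $n$ and possibly on other indices, we write $A\prec r$ if
\[
\|A\|_p=O(n^{\epsilon}r)\quad\text{for all }p\ge1\text{ and }\epsilon>0,
\]
uniformly in those indices. ``$A\prec r$ on $E$'' means $A1_E\prec r$. This is a moment version of the stochastic domination of Erd\H{o}s et al.\ \cite{EKY}. Such bounds can be multiplied, added and integrated, by the inequalities of H\"older and Minkowski. We use two more rules.
\begin{description}
\item[(M)] If $A_k\prec r$ for at most $n$ indices $k$, then $\max_k|A_k|\prec r$. Indeed, $\|\max_k|A_k|\|_p\le n^{1/p'}\max_k\|A_k\|_{p'}$ for every $p'\ge p$.
\item[(B)] If $A_1,\dots,A_m$ are martingale differences and $A_k\prec1$, then $m^{-1}\sum_kA_k\prec m^{-1/2}$, by Burkholder's inequality.
\end{description}

\section{Filtering lemmas and the local-global filter}\label{sec3}
\subsection{Three lemmas}
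The first lemma is deterministic. Let $F_z(x)=m^{-1}\#\{k:z_k\le x\}$ denote the empirical distribution function of $z=(z_1,\dots,z_m)$.

\begin{lemma}\label{det}
Let $y,z\in[0,\infty)^m$ and $\delta\ge0$ satisfy $|y_k-z_k|\le\delta$ for all $k$ outside a set $\cB$. Put $D=\sup_x|F_z(x)-F(x)|$. Then any $\lambda$-weights $\chi_k$ of $(y_k)$ satisfy
\begin{equation}\label{detineq}
\frac1m\sum_{k=1}^m|\chi_k-\psi(z_k)|\le C\eta,\qquad \eta=\delta+D+\frac{\#\cB+1}m,
\end{equation}
where $C$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
We have $F_z(x-\delta)-\#\cB/m\le F_y(x)\le F_z(x+\delta)+\#\cB/m$, so $\sup_x|F_y(x)-F(x)|\le\eta-1/m$. Since $F_y(\theta-)\le\lfloor(1-\alpha)m\rfloor/m\le F_y(\theta)$ and $F(\tau)=1-\alpha$, it follows that
\[
|F(\theta)-F(\tau)|\le\eta .
\]
The left-hand side is at least $f\min\{|\theta-\tau|,\tau\}$, where $f=F'(2\tau)>0$ is the minimum of $F'$ on $(0,2\tau]$. If $\eta\ge f\tau$, then \eqref{detineq} is trivial because its left-hand side is at most $1$. Otherwise
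\[
r:=\delta+|\theta-\tau|\le(1+1/f)\,\eta .
\]

Take $k\notin\cB$ with $|z_k-\tau|>r$. Then $y_k-\theta$ has the same sign as $z_k-\tau$. If the sign is negative, $\chi_k=\psi(z_k)=1$. If it is positive, $\theta/y_k$ and $\tau/z_k$ lie in $[0,1]$, and
\[
|\chi_k-\psi(z_k)|\le2\Big|\frac\theta{y_k}-\frac\tau{z_k}\Big|
=\frac2{z_k}\Big|\theta-\tau+\frac\theta{y_k}(z_k-y_k)\Big|\le\frac{2r}\tau .
\]
The remaining indices form a proportion at most $\#\cB/m+2r+2D$, and for each of them $|\chi_k-\psi(z_k)|\le1$.
\end{proof}

This gives a law of large numbers for filtered sums. The variables that are ranked may depend on the whole path in any way.

\begin{lemma}\label{lln}
Let $I\subset I_n$ be a nonrandom set with $m\ge1/(1-\alpha)$ elements. For $k\in I$, let $v_k\prec1$ be $\cF_{t_{k-1}}$-measurable. Let $y_k\ge0$ $(k\in I)$ be random variables with $\lambda$-weights $\chi_k$, and let $\cB\subset I$ be a random set. If $y_k-|W_k|\prec\epsilon_n$ on $\{k\notin\cB\}$ and $\#\cB\prec\ell_n$, then
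\[
\frac1m\sum_{k\in I}v_k\big(W_k^2\chi_k-\mu\big)\prec\epsilon_n+\frac{\ell_n}m+m^{-1/2}.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{det} for each $\omega$, with $z_k=|W_k|$ and $\delta=\max_k|y_k-z_k|1_{\{k\notin\cB\}}$. By (M), $\delta\prec\epsilon_n$. With $x_i=F^{-1}(i/m)$, monotonicity and the rules (B) and (M) give
\[
D\le\frac1m+\max_{0<i<m}|F_z(x_i)-F(x_i)|\prec m^{-1/2}.
\]
Replacing $\chi_k$ by $\psi(|W_k|)$ therefore changes the average by at most
\[
C\eta\max_k|v_kW_k^2|\prec\epsilon_n+\ell_n/m+m^{-1/2}.
\]
After the replacement the summands are martingale differences, and (B) applies.
\end{proof}

We now state the assumptions on \eqref{model}. In the rest of this section and in Section \ref{sec4}, $\sigma$ has finitely many jumps, and $\wt\sigma_t=\sigma_t-\sum_{0<s\le t}\Delta\sigma_s$. An interval is {\it clean} if neither $J$ nor $\sigma$ jumps in it. The conditions and their labels are those of \cite{IY2}, and all bounds in them are uniform in $n$.
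\begin{description}
\item[{[G1]}] For every $p>1$:
(i) $\sup_t\|\sigma_t\|_p<\infty$ and $\|\wt\sigma_t-\wt\sigma_s\|_p\le C(p)|t-s|^{1/2}$ for $s,t\in[0,T]$;
(ii) $\sup_t\|b_t\|_p<\infty$;
(iii) $\sigma_t\ne0$ a.s.\ for each $t$, and $\sup_t\|\sigma_t^{-1}\|_p<\infty$.
\end{description}

\begin{lemma}\label{incr}
Assume $[G1]$ {\rm(i)} and {\rm(ii)}. Let $0\le i<k\le n$, $t\in[t_i,t_k]$ and $d=t_k-t_i$. On the event that $(t_i,t_k]$ is clean,
\[
\sigma_t^2-\sigma_{t_i}^2\prec d^{1/2},\qquad
h^{-1/2}\Delta_kX-\sigma_{t_i}W_k\prec d^{1/2},\qquad
h^{-1}a_k-\sigma_{t_i}^2W_k^2\prec d^{1/2}.
\]
\end{lemma}
\begin{proof}
On this event $\sigma_t-\sigma_{t_i}=\wt\sigma_t-\wt\sigma_{t_i}$, which gives the first bound. By the local property of stochastic integrals, the second quantity coincides there with
\[
h^{-1/2}\int_{t_{k-1}}^{t_k}(\wt\sigma_s-\wt\sigma_{t_i})\,dw_s+h^{-1/2}\int_{t_{k-1}}^{t_k}b_s\,ds .
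\]
This has $L^p$ norm $O(d^{1/2})$, by the Burkholder--Davis--Gundy inequality and $h\le d$. Hence, on the event, $h^{-1/2}\Delta_kX\prec1$ and $h^{-1}|\Delta_kX|^2-\sigma_{t_i}^2W_k^2\prec d^{1/2}$. Finally, on the event,
\[
h^{-1}|\Delta_kX|^2(1-K_{n,k})\le h^{-1}n^{1/2}|\Delta_kX|^4\prec h^{1/2}.\qedhere
\]
\end{proof}

\subsection{Estimation of the spot volatility}
Let $\kappa_n\ge0$ be integers with $\bar\kappa_n=2\kappa_n+1\le n$. For $j\in I_n$, let $\underline j=\min\{\max\{j-\kappa_n,1\},\,n-2\kappa_n\}$. The window $I_{n,j}=\{\underline j,\dots,\underline j+2\kappa_n\}$ contains $j$. Put
\[
\cL_n=\big\{j\in I_n:\ (t_{\underline j-1},t_{\underline j+2\kappa_n}]\text{ is not clean}\big\}.
\]
For $\alpha_0\in(0,1)$, let $\mathcal K_{n,j}$ consist of the $k\in I_{n,j}$ for which $|\Delta_kX|$ has rank at most $(1-\alpha_0)\bar\kappa_n$ in the window, with any convention for ties. The local-global realized volatility is
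\[
\mathbb L_{n,j}(\alpha_0)=\frac1{q(\alpha_0)\,\bar\kappa_nh}\sum_{k\in\mathcal K_{n,j}}a_k .
\]
The next statement is Theorem 3.7 of \cite{IY2}. The proof of the main theorem does not depend on it.

\begin{theorem}\label{local}
Assume $[G1]$, and let $\kappa_n\sim Bn^{c_0}$ with $B>0$ and $c_0\in(0,1)$. For every $p>1$ and $\gamma_*<\frac12\min\{c_0,1-c_0\}$,
\[
\big\|1_{\{j\notin\cL_n\}}\big(\mathbb L_{n,j}(\alpha_0)-\sigma_t^2\big)\big\|_p=O(n^{-\gamma_*})
\]
uniformly in $j\in I_n$ and $t\in[t_{\underline j-1},t_{\underline j+2\kappa_n}]$.
\end{theorem}
\begin{proof}
Take $\alpha=\alpha_0$, $\lambda=0$, $m=\bar\kappa_n$ and $u=t_{\underline j-1}$. On $\{j\notin\cL_n\}$, let $y_k=h^{-1/2}|\Delta_kX|/|\sigma_u|$ for $k\in I_{n,j}$. Then $\chi_k=1_{\{k\in\mathcal K_{n,j}\}}$ are $0$-weights of $(y_k)$. On the complement, let $y_k=|W_k|$ and $\chi_k=1_{\{y_k<\theta\}}$. Lemma \ref{incr} and $[G1]$ (iii) give $y_k-|W_k|\prec(m/n)^{1/2}$. On $\{j\notin\cL_n\}$,
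\[
\mu\big(\mathbb L_{n,j}(\alpha_0)-\sigma_t^2\big)
=\frac1m\sum_k\sigma_u^2(W_k^2\chi_k-\mu)
+\frac1m\sum_k\chi_k(h^{-1}a_k-\sigma_u^2W_k^2)+\mu(\sigma_u^2-\sigma_t^2).
\]
Lemma \ref{lln} with $\cB=\emptyset$ bounds the first term, and Lemma \ref{incr} the other two. The total is $\prec(m/n)^{1/2}+m^{-1/2}$.
\end{proof}

\section{Rate of convergence for a fixed cut-off ratio}\label{sec4}
Let $\fL_n=\{j\in I_n:\ (t_{j-1},t_j]\text{ is not clean}\}$, a subset of $\cL_n$. Two more conditions are needed.
\begin{description}
\item[{[G2]}] There are constants $\gamma_0,c>0$ such that, for every $p>1$:
(i) $\sup_{n,j}\|S_{n,j-1}^{-1}\|_p<\infty$;
(ii) $\sup_{n,j}n^{\gamma_0}\big\|1_{\{j\notin\cL_n\}}(\sigma_{t_{j-1}}^2-cS_{n,j-1})\big\|_p<\infty$.
\item[{[G3]}] There is a constant $\xi\ge0$ such that $\|\#\fL_n\|_p=O(n^\xi)$ for every $p>1$.
\end{description}
For example, if $\sigma^2$ is bounded below by a constant ${\sf v}>0$, then Theorem \ref{local} shows that $S_{n,j-1}=\mathbb L_{n,j}(\alpha_0)\vee{\sf v}$ satisfies $[G2]$.

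\begin{theorem}\label{main}
Assume $[G1]$ {\rm(i)}, {\rm(ii)}, $[G2]$ and $[G3]$, and let $\alpha\in(0,1)$. Then
\begin{equation}\label{rate}
|\mathbb V_n(\alpha)-\Theta|+|\mathbb W_n(\alpha)-\Theta|\prec n^{-\gamma_0}+n^{\xi-1/2}+\kappa_nn^{\xi-1}.
\end{equation}
In particular, if $\xi<\frac12$, $\kappa_n=O(n^{1/2})$ and $\beta_0<\min\{\gamma_0,\frac12-\xi\}$, then for every $p>1$,
\[
\|\mathbb V_n(\alpha)-\Theta\|_p=O(n^{-\beta_0}),\qquad \|\mathbb W_n(\alpha)-\Theta\|_p=O(n^{-\beta_0}).
\]
\end{theorem}
\begin{proof}
Write either estimator in the form \eqref{form}, and put
\[
v_j=\sigma_{t_{j-1}}^2,\qquad e_j=|a_j-hv_jW_j^2|+\int_{t_{j-1}}^{t_j}|\sigma_t^2-v_j|\,dt .
\]
Since $\chi_j$ and $\mu$ lie in $[0,1]$,
\begin{equation}\label{split}
\Big|\sum_j\chi_ja_j-\mu\Theta\Big|\le\sum_je_j+\Big|h\sum_jv_j(W_j^2\chi_j-\mu)\Big| .
\end{equation}

Lemma \ref{incr} with $d=h$ gives $e_j\prec n^{-3/2}$ on $\{j\notin\fL_n\}$. Moreover $e_j\prec n^{-1/2}$ on the whole space, because $a_j\le n^{-1/2}$. By (M) and $[G3]$,
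\[
\sum_je_j\le\sum_je_j1_{\{j\notin\fL_n\}}+\#\fL_n\cdot\max_je_j\prec n^{\xi-1/2}.
\]

For the last term of \eqref{split}, let $\rho_j=(cS_{n,j-1})^{1/2}$ and $y_j=h^{-1/2}|\Delta_jX|/\rho_j$. As $y_j=(ch)^{-1/2}V_j$, the $\chi_j$ are $\lambda$-weights of $(y_j)$. On $\{j\notin\cL_n\}$, Lemma \ref{incr} and $[G2]$ give
\[
\big|y_j-|W_j|\big|\le\frac{|h^{-1/2}\Delta_jX-\sigma_{t_{j-1}}W_j|}{\rho_j}+\frac{|v_j-\rho_j^2|}{\rho_j^2}|W_j|\prec n^{-1/2}+n^{-\gamma_0}.
\]
Each $j\in\cL_n$ is within distance $2\kappa_n$ of an element of $\fL_n$, so $\#\cL_n\le(4\kappa_n+1)\,\#\fL_n$. By Lemma \ref{lln} with $I=I_n$ and $\cB=\cL_n$, the last term of \eqref{split} is
\[
\prec n^{-\gamma_0}+n^{-1/2}+(\kappa_n+1)n^{\xi-1}.
\]
This proves \eqref{rate}.
\end{proof}

\section{Mixed normal limit for a moving threshold}\label{sec5}
Fix $\delta_0\in(0,\frac14)$, $\delta_1\in(0,\frac12)$ and $B,B_0>0$, and set
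\[
s_n=n-\lfloor Bn^{\delta_1}\rfloor,\qquad u_n=B_0n^{-1/4-\delta_0},\qquad H_{n,j}=1_{\{|\Delta_jX|<u_n\}}.
\]
In this section the $S_{n,j-1}$ are arbitrary nonnegative random variables, and $V_j=0$ when $S_{n,j-1}=0$. For positive numbers $q_n$, the estimators are
\[
{\bf G}_n=\frac1{q_n}\sum_{j:\,V_j<V_{(s_n)}}|\Delta_jX|^2H_{n,j},\qquad
{\bf W}_n=\frac1{q_n}\sum_{j\in I_n}\big\{|\Delta_jX|\wedge S_{n,j-1}^{1/2}V_{(s_n)}\big\}^2H_{n,j},
\]
where $S_{n,j-1}>0$ is required for ${\bf W}_n$. As in \cite{IY2}, $b$ and $\sigma$ now do not depend on $n$, and the conditions are as follows.
\begin{description}
\item[{[G1$^o$]}] $\sup_t(\|\sigma_t\|_p+\|b_t\|_p)<\infty$ for every $p>1$.
\item[{[G2$^o$]}] $q_n=1+o(n^{-1/2})$.
\item[{[G3$^o$]}] For some $\xi\ge0$, the number $\Lambda_n=\#\{j:\Delta_jJ\ne0\}$ satisfies $\|\Lambda_n\|_p=O(n^\xi)$ for every $p>1$.
\end{description}
Let $\wt X=X-J$ and $\Gamma=2T\int_0^T\sigma_t^4dt$. Take $\zeta$ independent of $\cF$ on an extension of the space. The $\cF$-stable convergence $U_n\to^{d_s}U$ means that $E[Ag(U_n)]\to E[Ag(U)]$ for all bounded $\cF$-measurable $A$ and bounded Lipschitz $g$.

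The next lemma involves neither jumps nor a filter and is classical; see Jacod and Protter \cite[Section 5.4]{JP}. We include a proof by approximation and R\'enyi's mixing argument \cite{Ren}.

\begin{lemma}\label{rv}
Under $[G1^o]$, $n^{1/2}\big(\sum_j|\Delta_j\wt X|^2-\Theta\big)\to^{d_s}\Gamma^{1/2}\zeta$.
\end{lemma}
\begin{proof}
For processes $Y=\int_0^\cdot b\,dt+\int_0^\cdot\sigma\,dw$ with varying coefficients, put $\tn Y^4=E\int_0^T(b_t^4+\sigma_t^4)dt$ and define the bilinear form
\[
Q_n(Y,Y')=2n^{1/2}\sum_j\int_{t_{j-1}}^{t_j}(Y_t-Y_{t_{j-1}})\,dY'_t .
\]
By It\^o's formula, the variable in the lemma is $Q_n(Y,Y)$ with $Y=\wt X-X_0$. The Burkholder--Davis--Gundy and H\"older inequalities give $\sum_jE\int_{t_{j-1}}^{t_j}(Y_t-Y_{t_{j-1}})^4dt\le Ch^2\tn Y^4$. The It\^o isometry and the Cauchy--Schwarz inequality then give
\[
\|Q_n(Y,Y')\|_2\le C\,\tn Y\,\tn{Y'}
\]
with $C$ independent of $n$. So the maps $Y\mapsto Q_n(Y,Y)\in L^2$ are equicontinuous. The map $Y\mapsto\Gamma^{1/2}\in L^2$ is continuous too. By density, we may assume that $b$ and $\sigma$ are bounded, adapted, and constant on each interval $[r_{i-1},r_i)$ of a fixed finite partition of $[0,T]$.

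Let $Z_{n,i}=n^{1/2}h\sum(W_j^2-1)$, the sum running over the $j$ with $[t_{j-1},t_j]\subset[r_{i-1},r_i]$. Only a bounded number of indices are left out. Expanding $(b_{r_{i-1}}h+\sigma_{r_{i-1}}\Delta_jw)^2$, we get
\[
Q_n(Y,Y)=\sum_i\sigma_{r_{i-1}}^2Z_{n,i}+O_P(n^{-1/2}).
\]
The pairs $(W_j^2-1,W_j)$ are i.i.d.\ with uncorrelated components. By the central limit theorem, $(Z_{n,i})_i$ converges in law, jointly with any finitely many values of $w$, to independent variables $Z_i\sim N(0,2T(r_i-r_{i-1}))$ that are independent of $w$. This convergence is $\cF$-stable with $(Z_i)$ independent of $\cF$. Indeed, $Z_{n,i}$ is a function of $w$, so a test variable $A$ may be replaced by $E[A\,|\,w]$, which is an $L^1$ limit of bounded continuous functions of finitely many values of $w$. Thus $Q_n(Y,Y)\to^{d_s}\sum_i\sigma_{r_{i-1}}^2Z_i$, and given $\cF$ this limit has law $N(0,\Gamma)$.
\end{proof}

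The comparison below is in essence that of \cite[Section 5.3]{IY2}, done in one step and for general weights.

\begin{theorem}\label{clt}
Assume $[G1^o]$, $[G2^o]$ and $[G3^o]$ with $\xi<2\delta_0$. For any random weights $\chi_j\in[0,1]$ with $\sum_j(1-\chi_j)\prec n^{\delta_1}$,
\[
n^{1/2}\Big(q_n^{-1}\sum_{j\in I_n}\chi_j|\Delta_jX|^2H_{n,j}-\Theta\Big)\to^{d_s}\Gamma^{1/2}\zeta .
\]
In particular, $n^{1/2}({\bf W}_n-\Theta)\to^{d_s}\Gamma^{1/2}\zeta$. The same holds for ${\bf G}_n$ provided that $\#\{j:V_j=V_{(s_n)}\}\prec n^{\delta_1}$.
\end{theorem}
\begin{proof}
By (M) and $[G1^o]$, $M:=\max_j|\Delta_j\wt X|\prec n^{-1/2}$. Since $\delta_0<\frac14$, a large exponent $L$ gives $1_{\{M\ge u_n\}}\le(M/u_n)^L\prec n^{-1}$. Separating the indices with $\Delta_jJ\ne0$ from the others, we find
\begin{align*}
\sum_j\Big|\chi_j|\Delta_jX|^2H_{n,j}-|\Delta_j\wt X|^2\Big|
&\le\Lambda_n(u_n^2+M^2)+M^2\Big(\sum_j(1-\chi_j)+n1_{\{M\ge u_n\}}\Big)\\
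&\prec n^{\xi-2\delta_0-1/2}+n^{\delta_1-1}.
\end{align*}
Both exponents are below $-\frac12$, so the first assertion follows from Lemma \ref{rv} and $[G2^o]$. For ${\bf W}_n$, the weight differs from $1$ only if $V_j>V_{(s_n)}$, which holds for at most $Bn^{\delta_1}$ indices. For ${\bf G}_n$, the indices with $V_j=V_{(s_n)}$ must be added.
\end{proof}

\begin{remark}
Theorem \ref{clt} contains Theorems 5.5 and 5.9 of \cite{IY2}. Theorem 5.4 there, on ${\bf G}_n$, does not mention ties. It is, however, deduced from Theorem 5.9, whose condition $[G2']$ (i) requires that $O(n^{\delta_1})$ indices be discarded and so implies our proviso. Some such proviso is necessary: for $X=w$ and $S_{n,j-1}=|\Delta_jX|^2$, all $V_j$ equal $1$ and ${\bf G}_n=0$. No condition on ties is needed in Theorem \ref{main}.
\end{remark}

\section{The case of constant volatility}\label{sec6}
Suppose that $\sigma$ is constant in time and that $[G1]$ and $[G3]$ hold with $\xi<\frac12$. Ranking the raw increments $|\Delta_jX|$ gives the same estimators as taking $S_{n,j-1}=\sigma^2$. This choice satisfies $[G2]$ with $c=1$, $\kappa_n=0$ and any $\gamma_0$. Theorem \ref{main} then gives the rate $n^{-\beta_0}$ in every $L^p$ for each $\beta_0<\frac12-\xi$, for both the GRV and the WGRV. For the GRV this is Theorem 6.1 of \cite{IY2}.

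\section{Concluding remarks}
For a fixed cut-off ratio, the ranking enters the analysis only through Lemma \ref{det}. In the bound \eqref{rate}, the first term comes from the error of the normalization, the second from the intervals with jumps together with the sampling fluctuation, and the third from the windows that meet a jump. The bound holds for any window length, and it does not use $[G1]$ (iii). We have not revisited the local minimum realized volatility of \cite[Section 3.3]{IY2}, which involves no global filter.

\end{document}
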